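# A Short Convergence Proof for the Alternating Proximal Multiplier Method, with a Correction to Its KKT Claim

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng et al. solve a tensor completion model with a learnable tensor nuclear norm by the Alternating Proximal Multiplier Method (APMM). Their convergence theorem has five parts. We derive parts (i)–(iv) from a single estimate: each step has length at most a constant divided by the proximal parameter. The argument needs a weaker growth condition, improves the rate, and shows that the multipliers converge as well. Part (v), which says that limit points satisfy the Karush–Kuhn–Tucker (KKT) conditions, is false as stated. We give two counterexamples that satisfy every hypothesis, and we replace (v) by a sharp bound on the KKT residual of the limit.

## 1 Introduction

Tensor completion methods based on the tensor singular value decomposition (t-SVD) look for low rank in the slices of a transformed tensor. Zheng et al. [1] learn orthogonal transforms together with the tensor, and they solve the resulting non-convex problem by APMM. The method has an increasing penalty parameter $\mu_t$ and an increasing proximal parameter $\eta_t$. Its analysis raises two questions: (a) why the iterates converge, and (b) whether their limit is stationary.

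For the first question, the usual route follows the augmented Lagrangian from one iteration to the next. It bounds the increases caused by the multiplier and penalty updates, sums them, and obtains steps of size $O(\eta_t^{-1/2})$. The hypotheses of [1, Theorem 1] have the form that this route requires. The proof in [1] is in supplementary material that we have not seen, and nothing below depends on it. We take a more direct route, whose idea has precedents. Chan et al. [3] obtain fixed-point convergence of plug-and-play ADMM because a growing penalty makes the steps summable. The one-sweep descent inequality that we use is standard in proximal alternating minimization [4].

For the second question, the closest work is that of Lin et al. [2, Theorem 3]. They show that the inexact augmented Lagrangian method for robust PCA may miss the optimum when $\sum_t\mu_t^{-1}<\infty$. They also note that their result does not carry over to matrix completion, where the multipliers need not be bounded. A counterexample to [1] must therefore be constructed so that its multipliers stay bounded.

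The contributions of this note are as follows.

- We prove parts (i)–(iv) of [1, Theorem 1] in a stronger form. The proof works within one iteration, and uses no Lyapunov function, subgradient or singular value decomposition.
- We show that part (v) is false, so **the theorem cannot be proved in full**. The only exception is the reading with finite parameter caps, under which its hypotheses never hold.
- We prove a corrected part (v), whose bound is attained.

**Table 1.** Notations.

| Notation | Description |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Frobenius inner product and norm, also on tuples |
| $\times_k$ | mode-$k$ product |
| $\mathbb I$, $\mathbb I^c$ | observed and missing index sets |
| $\Psi_{\mathbb I}$ | operator that sets the entries outside $\mathbb I$ to zero |
| $\mathbb E$ | the subspace $\{\mathcal E:\Psi_{\mathbb I}(\mathcal E)=0\}$ |
| $C$ | a constant independent of $t$, which may change from line to line |

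## 2 Tensor Completion with a Learnable Tensor Nuclear Norm

### 2.1 The Model

Let $\mathcal M\in\mathbb R^{I_1\times\cdots\times I_h}$ be the data. Let $f(\mathcal Z)=\|\mathcal Z\|_*^{[k_1,k_2]}$ be the sum of the nuclear norms of the $(k_1,k_2)$-slices of $\mathcal Z$, taken after fixed invertible transforms along the other modes. Section 3 uses only the fact that $f$ is a norm.

Put $d=h-s$. For orthogonal matrices $U=(U_1,\dots,U_d)$ acting on the learnable modes $k_{s+1},\dots,k_h$, define the isometry
$$\mathcal T_U(\mathcal Z)=\mathcal Z\times_{k_{s+1}}U_1^T\cdots\times_{k_h}U_d^T .$$
Write $W=(\mathcal Z,U_1,\dots,U_d,\mathcal E)$ and $\mathcal R(W)=\Psi_{\mathbb I}(\mathcal M)-\mathcal T_U(\mathcal Z)-\mathcal E$. The problem solved in [1] is
$$\min_W f(\mathcal Z)\quad\text{s.t.}\quad \mathcal R(W)=0,\quad U_n^TU_n=I\ \ (1\le n\le d),\quad \mathcal E\in\mathbb E. \tag{1}$$

Let $W$ and $W'$ have orthogonal matrix blocks. Replace $\mathcal Z'$ by $\mathcal Z$, and then replace the other blocks one at a time. Since orthogonal mode products preserve the norm, this gives
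$$\|\mathcal R(W')-\mathcal R(W)\|\le(2+d\|\mathcal Z\|)\,\|W'-W\|. \tag{2}$$

### 2.2 The KKT Conditions

Let $g(W,\mathcal Y)=\nabla_W\langle\mathcal Y,\mathcal R(W)\rangle$, which is a polynomial map, and let
$$N(W)=\partial f(\mathcal Z)\times\prod_{n=1}^d\{U_nS:S=S^T\}\times\mathbb E^\perp .$$
The symmetric matrices $S$ are the multipliers of the orthogonality constraints. The map $N$ has a closed graph. A pair $(W,\mathcal Y)$ is a *KKT point* of (1) if $W$ is feasible and
$$\kappa(W,\mathcal Y):=\operatorname{dist}\big(0,\;g(W,\mathcal Y)+N(W)\big)=0 .$$
The $\mathcal Z$-block and the $\mathcal E$-block of this condition read
$$\mathcal T_U^{-1}(\mathcal Y)\in\partial f(\mathcal Z),\qquad \Psi_{\mathbb I^c}(\mathcal Y)=0. \tag{3}$$

## 3 Optimization Algorithm

### 3.1 The Alternating Proximal Multiplier Method

The augmented Lagrangian at iteration $t$ is
$$\mathcal L_t(W)=f(\mathcal Z)+\langle\mathcal Y_t,\mathcal R(W)\rangle+\tfrac{\mu_t}{2}\|\mathcal R(W)\|^2 .$$

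> **Algorithm 1 (APMM [1]).** Start from $W_0$, $\mathcal Y_0$ and $\mu_0,\eta_0>0$, with ratios $\rho_\mu,\rho_\eta>1$ and caps $\bar\mu,\bar\eta$. For $t=0,1,\dots$:
>
> 1. Update $\mathcal Z,U_1,\dots,U_d,\mathcal E$ in this order. Each block minimizes $\mathcal L_t+\frac{\eta_t}{2}\|\text{block}-\text{its previous value}\|^2$ over its constraint set, with the other blocks at their latest values. The result is $W_{t+1}$.
> 2. Set $\mathcal Y_{t+1}=\mathcal Y_t+\mu_t\mathcal R(W_{t+1})$.
> 3. Set $\mu_{t+1}=\min(\bar\mu,\rho_\mu\mu_t)$ and $\eta_{t+1}=\min(\bar\eta,\rho_\eta\eta_t)$.

The convergence theorem concerns the infinite sequence, so we omit the stopping test. Write
$$\mathcal R_t=\mathcal R(W_t),\qquad \mathcal X_t=\mathcal T_{U_t}(\mathcal Z_t),\qquad \Delta_t=\|W_{t+1}-W_t\|,$$
where $U_t$ is the tuple of matrices in $W_t$.

### 3.2 Convergence Analysis

Theorem 1 of [1] assumes
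$$\text{(H1) }\ \sup_t\|\mathcal Y_t\|<\infty,\qquad \text{(H2) }\ \sum_t\frac{\mu_{t+1}}{\mu_t^2}<\infty,\qquad \text{(H3) }\ \lim_{n\to\infty}\mu_n\sum_{t\ge n}\eta_t^{-1/2}=0 .$$
It asserts the following.

- (i) $\mathcal R_t\to0$.
- (ii) $\{W_t\}$ and $\{\mathcal X_t\}$ are bounded.
- (iii) $\sum_t\eta_t\Delta_t^2<\infty$, and hence $\Delta_t^2=O(1/\eta_t)$.
- (iv) $\|\mathcal Y_{t+1}-\mathcal Y_t\|\to0$.
- (v) Every limit point of $\{(W_t,\mathcal Y_t)\}$ is a KKT point of (1).

A finite cap makes the corresponding parameter eventually constant, which violates (H2) or (H3). With finite caps the assertion is therefore vacuous. With $\bar\mu=\bar\eta=\infty$, condition (H2) is automatic and (H3) is equivalent to $\rho_\eta>\rho_\mu^2$. The next theorem thus covers every run that satisfies (H1)–(H3).

**Theorem 1.** *Let $\mu_t=\mu_0\rho_\mu^t$ and $\eta_t=\eta_0\rho_\eta^t$ with $\rho_\eta>\rho_\mu>1$, and let $\{\mathcal Y_t\}$ be bounded. Then (i)–(iv) hold, with the rates*
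$$\Delta_t=O(1/\eta_t),\qquad \|\mathcal Y_{t+1}-\mathcal Y_t\|=O(\mu_t/\eta_t).$$
*In particular, $(W_t,\mathcal Y_t)$ converges to a pair $(W^*,\mathcal Y^*)$ with $W^*$ feasible.*

*Proof.* Let $t\ge1$. By step 2, $\mathcal R_t=(\mathcal Y_t-\mathcal Y_{t-1})/\mu_{t-1}$. This proves (i), and it shows that $\mathcal G_t:=\mathcal Y_t+\mu_t\mathcal R_t$ is bounded.

Compare each minimizer in step 1 with the previous value of its block, and add the resulting inequalities. This gives the first inequality below:
$$\frac{\eta_t}{2}\Delta_t^2\le\mathcal L_t(W_t)-\mathcal L_t(W_{t+1})\le f(\mathcal Z_t-\mathcal Z_{t+1})+\langle\mathcal G_t,\mathcal R_t-\mathcal R_{t+1}\rangle\le C(1+\|\mathcal Z_t\|)\Delta_t .$$
The second uses the triangle inequality for $f$ and the convexity of $\mathcal R\mapsto\langle\mathcal Y_t,\mathcal R\rangle+\frac{\mu_t}{2}\|\mathcal R\|^2$, whose gradient at $\mathcal R_t$ is $\mathcal G_t$. The third uses $f\le C\|\cdot\|$ and (2). Hence
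$$\Delta_t\le C(1+\|\mathcal Z_t\|)/\eta_t. \tag{4}$$

It follows that $1+\|\mathcal Z_{t+1}\|\le(1+C/\eta_t)(1+\|\mathcal Z_t\|)$. Since $\sum_t1/\eta_t<\infty$, the sequence $\{\mathcal Z_t\}$ is bounded, and (4) becomes $\Delta_t\le C/\eta_t$. This proves (iii) and the convergence of $W_t$. It also proves (ii), because $\|\mathcal X_t\|=\|\mathcal Z_t\|$.

Finally, (i) and (2) give
$$\|\mathcal Y_{t+1}-\mathcal Y_t\|=\mu_t\|\mathcal R_{t+1}\|\le\mu_t\sum_{j>t}\|\mathcal R_{j}-\mathcal R_{j+1}\|\le C\mu_t\sum_{j>t}\Delta_j\le C\mu_t/\eta_t. \tag{5}$$
The right side is summable, so (iv) holds and $\mathcal Y_t$ converges. The limit $W^*$ is feasible by (i) and the closedness of the constraint sets. ∎

**Remark 1 (other schedules).** The same proof gives (i)–(iv) for any positive sequences that satisfy (H1)–(H3) with $\mu_t$ nondecreasing. By (H2), $\sum_t1/\mu_t<\infty$, which gives (i). By (H3), $\mu_t\le C\eta_t^{1/2}$, so
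$$1+\|\mathcal G_t\|\le C\mu_t/\mu_{t-1}\le C\eta_t^{1/2}/\mu_{t-1}.$$
Thus (4) holds with the summable factor $\eta_t^{-1/2}/\mu_{t-1}$ in place of $1/\eta_t$. As before, $\mathcal Z_t$ is bounded and $W_t$ converges. Moreover $\eta_t\Delta_t^2\le C\mu_{t-1}^{-2}$ is summable, and (5) is bounded by $C\mu_t\sum_{j>t}\eta_j^{-1/2}\to0$.

The next result replaces (v). Products of a parameter and a step length also serve as the stationarity test in [2, Section 4].

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$\kappa(W^*,\mathcal Y^*)\le\liminf_{t\to\infty}\eta_t\Delta_t<\infty .$$
*In particular, (v) holds whenever $\liminf_t\eta_t\Delta_t=0$.*

*Proof.* Fix a block $b$, and let $\widetilde W_t$ be the point reached in iteration $t$ just after $b$ is updated. The first-order condition for that update is
$$-\eta_t(W_{t+1}-W_t)_b\in g_b\big(\widetilde W_t,\ \mathcal Y_t+\mu_t\mathcal R(\widetilde W_t)\big)+N_b(W_{t+1}). \tag{6}$$
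Since $\|\widetilde W_t-W_{t+1}\|\le\Delta_t$, we have $\widetilde W_t\to W^*$. By (2) and Theorem 1,
$$\mathcal Y_t+\mu_t\mathcal R(\widetilde W_t)=\mathcal Y_{t+1}+O(\mu_t\Delta_t)\to\mathcal Y^* .$$
The sequence $\eta_t(W_{t+1}-W_t)$ is bounded, so it has a limit point $V$ with $\|V\|=\liminf_t\eta_t\Delta_t$. Passing to the limit in (6) along the corresponding subsequence, for every block, gives $-V\in g(W^*,\mathcal Y^*)+N(W^*)$. ∎

## 4 Counterexamples to Part (v)

By Theorem 1, the iterates stop moving because $\sum_t1/\eta_t$ is finite. We now show that they can stop at a point that is not stationary.

### 4.1 Reduction to Scalar Sequences

Take third-order tensors of any size, with $(k_1,k_2)=(1,2)$, the identity as fixed transform, and one learnable matrix $U$ on mode 3. Let $\mathcal D$ have a one at position $(1,1,1)$ and zeros elsewhere, and let $\mathcal M=m\mathcal D$. We consider two cases, indexed by $\theta$:

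- $\theta=0$: every entry is observed.
- $\theta=1$: only the entry $(1,1,1)$ is missing, and $m=0$.

We have $\langle\mathcal D,\mathcal A\rangle\le f(\mathcal A)$ for all $\mathcal A$, and $f(\mathcal D)=1$. Also, every subgradient $\mathcal Y$ of a norm $f$ at $\mathcal Z$ satisfies $\langle\mathcal Y,\mathcal Z\rangle=f(\mathcal Z)$. Therefore, for $z>0$,
$$\mathcal D\in\partial f(z\mathcal D),\qquad\text{and every }\mathcal Y\in\partial f(z\mathcal D)\text{ has }[\mathcal Y]_{1,1,1}=1. \tag{7}$$

**Lemma 1.** *Let $z_t,e_t,y_t$ be real sequences with $0=z_0<z_1<\cdots$, and with $e_0=0$ if $\theta=0$. Suppose that*
$$\begin{aligned}\eta_t(z_{t+1}-z_t)&=(1+\theta\mu_t/\eta_t)\,y_{t+1}-1,\\ \eta_t(e_{t+1}-e_t)&=\theta y_{t+1},\\ y_{t+1}-y_t&=\mu_t(m-z_{t+1}-e_{t+1}).\end{aligned} \tag{8}$$
*Then $W_t=(z_t\mathcal D,I,e_t\mathcal D)$ and $\mathcal Y_t=y_t\mathcal D$ are the iterates of Algorithm 1, and every subproblem has a unique minimizer.*

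*Proof.* We use induction on $t$. Put $p=m-e_t+y_t/\mu_t$. As a function of $(\mathcal Z,U)$, the Lagrangian $\mathcal L_t$ equals $f(\mathcal Z)+\frac{\mu_t}{2}\|p\mathcal D-\mathcal T_U(\mathcal Z)\|^2$ plus a constant. By (8),
$$\mu_t(p-z_{t+1})=y_{t+1}+\mu_t(e_{t+1}-e_t)=1+\eta_t(z_{t+1}-z_t).$$
By (7), this says that $z_{t+1}\mathcal D$ satisfies the optimality condition of the strongly convex $\mathcal Z$-subproblem. It also gives $p>z_{t+1}>0$.

On orthogonal matrices, the objective of the $U$-subproblem is a constant minus $\mu_tpz_{t+1}[U]_{1,1}+\eta_t\operatorname{tr}U$. Its unique minimizer is therefore $I$.

The optimality condition of the strongly convex $\mathcal E$-subproblem is $\eta_t(\mathcal E_{t+1}-\mathcal E_t)=\Psi_{\mathbb I^c}(\mathcal Y_t+\mu_t\mathcal R_{t+1})$. This is the second line of (8), and the multiplier update is the third. ∎

To find bounded solutions of (8), we prescribe their limits and apply the contraction principle in the supremum norm, as in the classical Lyapunov–Perron method. Both examples have $\rho_\mu=2$, $\rho_\eta=8$ and infinite caps, so (H2) and (H3) hold. We use the identity $\sum_{i>j}8^{-i}=8^{-j}/7$.

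### 4.2 A Limit That Is Not a KKT Point for Any Multiplier

Let $\theta=1$, $\mu_t=2^t$ and $\eta_t=8^t$. For a sequence $y=(y_t)_{t\ge0}$ with values in $[1,3]$, define
$$r_t=\sum_{i\ge t}8^{-i}\big[(2+4^{-i})y_{i+1}-1\big],\qquad F(y)_t=3-\sum_{j\ge t}2^jr_{j+1}.$$
Each bracket lies in $[0,8]$, and $\sum_{j\ge0}2^j8^{-j}/7=4/21$. So $F(y)$ takes values in $[3-32/21,\,3]\subset[1,3]$, and $F$ is Lipschitz with constant $3\cdot4/21<1$. Let $y$ be its fixed point. Then $y_{t+1}-y_t=2^tr_{t+1}$.

Set $z_0=0$ and $e_0=-r_0$, and define $z_t$ and $e_t$ by the first two lines of (8). Adding those lines shows that $z_t+e_t$ increases by $r_t-r_{t+1}$ at step $t$. Hence $-z_t-e_t=r_t$, and the third line holds too. Since $y_{t+1}\ge1$, the sequence $z_t$ is strictly increasing. Lemma 1 therefore applies, and (H1) holds because $y_t\in[1,3]$.

The limit is $W^*=(z^*\mathcal D,I,-z^*\mathcal D)$ with $z^*>0$. By (3) and (7), a KKT multiplier would need both $[\mathcal Y]_{1,1,1}=1$ and $[\mathcal Y]_{1,1,1}=0$. **No such multiplier exists, so (v) fails.** The limit is not a local minimizer either, since shrinking $z^*$ preserves feasibility and lowers $f$.

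### 4.3 Failure from the Zero Initialization

The previous example uses specially chosen inputs $\mathcal E_0$ and $\mathcal Y_0$. Part (v) also fails from $\mathcal Z_0=\mathcal E_0=\mathcal Y_0=0$ and $U_0=I$.

Let $\theta=0$, $\mu_t=14\cdot2^t$ and $\eta_t=8^t$. For a sequence $a=(a_t)_{t\ge1}$ with values in $[0,1]$, define
$$b_t=\sum_{i\ge t}8^{-i}a_{i+1}\quad(t\ge0),\qquad F(a)_t=1-\sum_{j\ge t}\mu_jb_{j+1}\quad(t\ge1).$$
Since $\sum_{j\ge1}\mu_j8^{-j}/7=2/3$, the map $F$ is a contraction with values in $[1/3,1]$. Its fixed point $a$ is nondecreasing and tends to $1$. Thus $b_1\ge a_1/7$, and
$$a_0:=a_1-14b_1\le-a_1<0 .$$
We now have $a_{t+1}-a_t=\mu_tb_{t+1}$ for all $t\ge0$. Put
$$c=-1/a_0>0,\qquad m=cb_0,\qquad z_t=c(b_0-b_t),\qquad e_t=0,\qquad y_t=1+ca_t .$$
These sequences satisfy (8), with $z_0=y_0=0$ and $z_t$ strictly increasing. Lemma 1 applies, and the multipliers are bounded. They converge to $(1+c)\mathcal D$, which by (7) has distance at least $c$ from $\partial f(\mathcal Z^*)$. So $(W^*,\mathcal Y^*)$ is not a KKT point.

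In this example $\eta_t\Delta_t=ca_{t+1}\to c$, so the bound in Theorem 2 holds with equality.

## 5 Conclusions

Parts (i)–(iv) of the APMM convergence theorem follow from the step bound (4), and they remain true when $\rho_\eta>\rho_\mu^2$ is weakened to $\rho_\eta>\rho_\mu$. Part (v) is false under the stated hypotheses. Those hypotheses give $\eta_t\Delta_t=O(1)$, and the KKT conclusion is restored by the additional condition $\liminf_t\eta_t\Delta_t=0$.

These results concern only the convergence guarantee and have no bearing on the experiments reported in [1]. The long-run behavior of APMM with finite caps lies outside the hypotheses of the theorem and needs a separate analysis.
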